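# Distributed Stochastic Approximation With Private Expanding Truncations: A Sharp Holding-Time Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract**

The distributed stochastic approximation algorithm with expanding truncations of Lei and Chen needs no growth condition on the local functions, but its agents must exchange their truncation numbers. This paper asks whether that exchange can be dropped. It can, if every agent clips its innovation and a truncated agent stays at the reset point for a while. The algorithm then converges under the same step-size, Lyapunov, network and noise assumptions, even if only one agent ever truncates. For constant or periodic doubly stochastic networks with noiseless links, the required holding time is determined exactly by one number $\theta$. Convergence holds for all admissible problems if and only if $\theta=0$, and for all those with a radially unbounded Lyapunov function if and only if $\theta<\infty$. When $\theta=\infty$, the algorithm fails on a smooth, noise-free scalar problem whose mean function is $-x$. Holding times that dominate the logarithm of the truncation bound need no knowledge of the network. With suitable gains and moment conditions, they also give almost sure convergence over i.i.d. doubly stochastic networks that are connected on average and have noisy links.

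**Index Terms**

Distributed stochastic approximation, expanding truncations, stubborn agent, clipping, communication noise.

## I. INTRODUCTION

### A. Background and Motivations

In distributed stochastic approximation (DSA), a network seeks a root of the mean of $N$ local functions. Each agent averages the estimates of its neighbors and adds a Robbins–Monro step [1] based on a noisy observation of its own function. The main difficulty is to keep the estimates bounded. In the centralized problem, expanding truncations [2], [3] do this without any growth condition: an estimate that leaves the current ball is reset to a point $x^*$, and the ball is enlarged.

Bianchi, Fort and Hachem [4] proved stability of DSA under linear growth and left truncations aside. Lei and Chen [5] then constructed DSA with expanding truncations (DSAAWET), which handles arbitrary continuous local functions. Its agents run a maximum consensus on their truncation numbers. An agent resets when it hears a larger number, and it discards estimates carrying a smaller one. One truncation thus restarts the whole network.

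Other recent stabilization methods restrict the local functions. Residual taming [6] assumes strongly convex local costs and polynomial growth. Clipped gradient tracking [7] uses known local smoothness constants satisfying a regularity condition. For random networks with noisy links, [8] assumes convex costs with linearly growing subgradients.

We ask: *does an agent have to tell the others that it has been truncated?* The question matters for noisy links, over which a maximum consensus cannot be run as it stands. The answer has three parts.

1) No announcement is needed. It suffices to clip the innovations and to hold a truncated agent at $x^*$, so that ordinary averaging pulls the others back. Only estimates are transmitted. The assumptions are implied by those of [5], and they also admit random and noisy links (Theorem 3.1 and Corollary 3.5).

2) The holding time has an exact threshold on constant or periodic noiseless networks (Theorems 3.1 and 3.2). For example, let the weight matrix be constant and symmetric, and let $\lambda_i$ be its spectral radius after deleting row and column $i$. Let $M_{i,\sigma}$ and $L_{i,\sigma}$ be the successive bounds and holding times of agent $i$. Then all admissible problems are solved if and only if $\liminf_\sigma M_{i,\sigma}\lambda_i^{L_{i,\sigma}}=0$ for some truncating agent.

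3) Neither holding nor clipping can be omitted. Nor can the mechanism be replaced by a memoryless rule that agrees asymptotically with DSA, if all starting times are to be allowed (Theorem 3.4).

Several ingredients are borrowed. The level-crossing argument comes from [3], [5]. Control of large increments was combined with expanding truncations in the centralized setting in [9]. The rate at which a stubborn agent attracts a network is studied in [10], [11], and decreasing consensus gains for noisy links are used in [12], [13]. That decentralized methods can diverge when the sum is regular but its terms are not was shown in [14], which also proposes a multi-stage method for exact gradients. To our knowledge, using temporary stubbornness in place of communicated restarts is new, as is the exact criterion.

Section II defines the algorithm and Section III states the results. Convergence is proved in Section IV and the negative results in Section V, with two arguments deferred to the Appendices. Section VI gives an example, and Section VII concludes.

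### B. Notations

The agents form the set $\mathcal V=\{1,\dots,N\}$, $N\ge2$. The weight matrix at time $k$ is $W(k)=[\omega_{ij}(k)]$, and $Q_i(k)$ is obtained from it by deleting row and column $i$. For $t\ge s$ put
$$\Phi(t,s)=W(t-1)\cdots W(s),\qquad \Psi_i(t,s)=Q_i(t-1)\cdots Q_i(s),$$
an empty product being the identity. Matrix inequalities are entrywise, $\|\cdot\|_\infty$ is the maximal absolute row sum, and $\mathbf 1$ is a vector of ones. For $Y=(y_1,\dots,y_N)$ with $y_i\in\mathbb R^l$, write $|Y|=\max_i\|y_i\|$ and $\operatorname{osc}Y=\max_{i,j}\|y_i-y_j\|$.

## II. DSA WITH PRIVATE TRUNCATIONS

### A. Problem formulation

The network seeks the root set $J=\{x:f(x)=0\}$ of $f=\frac1N\sum_if_i$, where $f_i:\mathbb R^l\to\mathbb R^l$. Agent $i$ has the estimate $x_{i,k}$ and observes
$$O_{i,k+1}=f_i(x_{i,k})+\varepsilon_{i,k+1}.$$
It also obtains $\sum_j\omega_{ij}(k)x_{j,k}$, corrupted by a link noise $\xi_{i,k+1}$. We write $X_k=(x_{1,k},\dots,x_{N,k})$ and $x_k=\frac1N\sum_ix_{i,k}$.

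### B. Definition of the algorithm

Fix a reset point $x^*$, step sizes $\gamma_k>0$, clipping levels $\beta_k\in(0,1]$, and a nonempty set $S\subset\mathcal V$ of truncating agents. Each $i\in S$ has its own bounds $1\le M_{i,0}\le M_{i,1}\le\cdots\to\infty$ and integer holding times $L_{i,\sigma}\ge0$.

Each agent keeps a counter $\sigma_{i,k}$ and a timer $h_{i,k}$. Both start at zero, and neither is transmitted. At step $k$ the agent computes
$$x'_{i,k+1}=\sum_j\omega_{ij}(k)x_{j,k}+\xi_{i,k+1}+u_{i,k},\qquad u_{i,k}=\frac{\gamma_kO_{i,k+1}}{\max\{1,\gamma_k\|O_{i,k+1}\|/\beta_k\}},\tag{1}$$
and sets
$$(x_{i,k+1},\sigma_{i,k+1},h_{i,k+1})=\begin{cases}(x^*,\ \sigma_{i,k},\ (h_{i,k}-\beta_k)^+)&\text{if }h_{i,k}>0,\\ (x^*,\ \sigma_{i,k}+1,\ L_{i,\sigma_{i,k}})&\text{if }h_{i,k}=0,\ i\in S,\ \|x'_{i,k+1}-x^*\|>M_{i,\sigma_{i,k}},\\ (x'_{i,k+1},\ \sigma_{i,k},\ 0)&\text{otherwise.}\end{cases}\tag{2}$$

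The first line is a *hold* and the second a *truncation*. A step is *regular* if every agent uses the third line. When $\beta_k\equiv1$, a truncated agent stays at $x^*$ for exactly $L_{i,\sigma}$ further steps.

## III. MAIN RESULTS

### A. Assumptions

All conditions refer to a fixed sample path, on which their constants may depend. Put $m(k,T)=\max\{m:\sum_{s=k}^m\gamma_s\le T\}$.

**A1** $\sum_k\gamma_k=\infty$ and $\gamma_k/\beta_k\to0$.

**A2** There is a $C^1$ function $v$ such that $f(x)^T\nabla v(x)<0$ for $x\notin J$ and $v(J)$ is nowhere dense. Moreover, $v(x^*)<\min_{\partial U}v$ for some bounded open set $U\ni x^*$.

**A3** Every $f_i$ is continuous.

**A4** Every $W(k)$ is doubly stochastic. There are $\kappa,C>0$ and integers $0=b_0<b_1<\cdots$ such that, for all $n$,
$$\Phi(b_{n+1},b_n)\ge\kappa\mathbf 1\mathbf 1^T,\qquad\sum_{b_n\le k<b_{n+1}}\beta_k\le C.$$
The intervals $[b_n,b_{n+1})$ are called *blocks*.

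**A5** For every $i$:

i) $(\gamma_k/\beta_k)\,\varepsilon_{i,k+1}I_{[\|x_{i,k}\|\le K]}\to0$ for every $K$;

ii) if $s_n\to\infty$ and $x_{i,s_n}$ converges, then for all large integers $K$,
$$\lim_{T\to0}\limsup_{n\to\infty}\frac1T\max_{s_n\le m\le m(s_n,T)}\Big\|\sum_{k=s_n}^m\gamma_k\varepsilon_{i,k+1}I_{[\|x_{i,k}\|\le K]}\Big\|=0.$$

**A6** Either $\xi\equiv0$, or, for every $i$, the series $\sum_k\xi_{i,k}$ converges and $1-\omega_{ii}(k)=O(\beta_k)$.

The **standard setting** is the following special case:

- $\beta_k\equiv1$ and $\xi\equiv0$;
- each $W(k)$ is doubly stochastic, with all diagonal entries and all nonzero entries at least $\eta\in(0,1)$;
- for some $B$, the union of the communication graphs over any $B$ consecutive steps is strongly connected.

In this setting A6 is trivial. A4 holds with blocks of length $(N-1)B$ and $\kappa=\eta^{(N-1)B}$, because the set of agents reached from a given agent grows every $B$ steps until it is $\mathcal V$; cf. [15]. The assumptions of [5] place us in the standard setting and imply A1–A6.

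In the standard setting define
$$q_i(k,L)=\frac1N\mathbf 1^T\Psi_i(k+L,k)\mathbf 1,\qquad q_i(L)=\sup_kq_i(k,L),$$
$$\theta=\min_{i\in S}\ \liminf_{\sigma\to\infty}M_{i,\sigma}\,q_i(L_{i,\sigma})\in[0,\infty].\tag{3}$$
Thus $q_i(k,L)$ is the fraction of a common displacement from $x^*$ that remains in the network mean after agent $i$ is reset at time $k$ and held for $L$ steps.

Call the network *recurrent* if $q_i(L)=\limsup_kq_i(k,L)$ for all $i$ and $L$. Constant and periodic networks are recurrent.

### B. Convergence and its sharpness

**Theorem 3.1:** Assume A1–A6 and one of the following:

a) $\limsup_\sigma L_{i,\sigma}/\log M_{i,\sigma}=\infty$ for some $i\in S$;

b) the setting is standard and $\theta=0$;

c) the setting is standard, $\theta<\infty$, and $v(x)\to\infty$ as $\|x\|\to\infty$.

Then, for any initial values, $\{X_k\}$ is bounded. Truncating, holding and clipping all cease after finitely many steps, and
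$$\operatorname{osc}X_k\to0,\qquad d(x_k,J)\to0.$$

For instance, a) holds if a single agent uses $M_\sigma=2^\sigma$ and $L_\sigma=\sigma^2$.

**Theorem 3.2:** Consider the standard setting with a recurrent network, $l=1$, $x^*=0$, and any step sizes satisfying A1. Suppose $\theta>0$. Then there are $C^\infty$ local functions satisfying A2, and initial values, such that with $\varepsilon\equiv0$ the estimates are unbounded and truncations never cease. Clipping is never active on this trajectory. If $\theta=\infty$, the local functions can be chosen with $f(x)=-x$.

The examples extend to any $x^*$ and $l$, by appending coordinates with local function $z\mapsto-z$, started at zero, and translating. On a recurrent network in the standard setting we therefore have a complete classification.

| Value of $\theta$ | Converges for all problems satisfying A2, A3, A5 | Converges for all such problems with radially unbounded $v$ |
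|---|---|---|
| $\theta=0$ | yes | yes |
| $0<\theta<\infty$ | no | yes |
| $\theta=\infty$ | no | no |

**Corollary 3.3:** Consider the standard setting and assume A1.

i) If $W(k)\equiv W$ is symmetric and $\lambda_i$ is the spectral radius of $Q_i$, then the table remains valid with $q_i(L)$ replaced by $\lambda_i^L$ in (3).

ii) A schedule $(M_\sigma,L_\sigma)$ used by all agents gives convergence on every network, for all problems satisfying A2, A3 and A5, if and only if $\limsup_\sigma L_\sigma/\log M_\sigma=\infty$.

*Proof:* Let $\phi\ge0$ be a unit eigenvector of $Q_i$ for $\lambda_i$. Since $\phi\le\mathbf 1$,
$$\lambda_i^L=\phi^TQ_i^L\phi\le\mathbf 1^TQ_i^L\mathbf 1\le(N-1)\lambda_i^L.$$
This proves i). Sufficiency in ii) is Theorem 3.1 a). Conversely, suppose $L_\sigma\le A\log M_\sigma$ eventually. Take two agents with self-weight $\lambda\in(0,1)$, where $A\log(1/\lambda)<1$. Then $M_\sigma\lambda^{L_\sigma}\to\infty$, so Theorem 3.2 applies. ∎

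**Theorem 3.4:** Consider the standard setting with $l=1$, $x^*=0$, and assume A1. In each of the following cases there are $C^\infty$ local functions with $f(x)=-x$, and initial values, for which the noise-free estimates are unbounded.

i) *No holding:* all $L_{i,\sigma}=0$, with arbitrary bounds, with or without clipping.

ii) *No clipping:* $u_{i,k}=\gamma_kO_{i,k+1}$, with arbitrary bounds and holding times.

iii) *No memory:* (1)–(2) is replaced by $x_{i,k+1}=T_{i,k}(X_k,O_{i,k+1})$, started at a suitable time $k_0$. Here $T_{i,k}$ is any prescribed map, continuous in its last argument, such that as $k\to\infty$
$$T_{i,k}(X,O)=\sum_j\omega_{ij}(k)x_j+\gamma_k(O+o(1))\tag{4}$$
uniformly on bounded sets of $(X,O)$.

Case i) includes the obvious scheme in which each agent applies the centralized truncation rule by itself. Case iii) includes clipping of the increment at a fixed level, taming, and projection onto a prescribed sequence of expanding balls.

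### C. Random and noisy links

**Corollary 3.5:** Let $A(k)$ be i.i.d. doubly stochastic matrices with positive diagonals and irreducible mean. Let $\gamma_k=1/(k+1)$, and assume A2, A3 and condition a) of Theorem 3.1. Suppose the estimates and noises are adapted to a filtration $\{\mathcal F_k\}$, that $E[\varepsilon_{i,k+1}|\mathcal F_k]=0$, and that for every $K$
$$\sup_kE[\|\varepsilon_{i,k+1}\|^p|\mathcal F_k]\,I_{[\|x_{i,k}\|\le K]}<\infty\quad\text{a.s.}$$
Then the conclusions of Theorem 3.1 hold almost surely in each of the following cases.

i) $W(k)=A(k)$, $\xi\equiv0$, $\beta_k=1/\log(k+3)$, and $p=2$.

ii) $W(k)=(1-\beta_k)I+\beta_kA(k)$ and $\xi_{i,k+1}=\beta_k\zeta_{i,k+1}$. Here $\beta_k=(k+4)^{-\alpha}$ with $1/2<\alpha<1-1/p$, and the $\zeta_{i,k}$ are martingale differences with bounded conditional variances.

*Proof:* See Appendix B.

In ii), $\zeta_{i,k+1}$ is the error in the received average $\sum_jA_{ij}(k)x_{j,k}$. It need not decay.

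## IV. PROOF OF THEOREM 3.1

The proof has three stages.

1) The bound of any one agent is shown to control the whole network.

2) If the estimates are unbounded, long holds bring the network back infinitely often, with all timers at zero and the agents nearly in agreement.

3) The Lyapunov function prevents escape after a sufficiently late return.

### A. Auxiliary sequences

By A6, $r_{i,k}=\sum_{s\ge k}\xi_{i,s+1}$ is well defined and $\bar r_s=\sup_{k\ge s}\max_i\|r_{i,k}\|\to0$. Put $y_{i,k}=x_{i,k}-x^*+r_{i,k}$ and $Y_k=(y_{1,k},\dots,y_{N,k})$.

If agent $i$ holds or is truncated at step $k$, then $y_{i,k+1}=r_{i,k+1}$. Otherwise
$$y_{i,k+1}=\sum_j\omega_{ij}(k)y_{j,k}+w_{i,k},\qquad w_{i,k}=u_{i,k}+\sum_j\omega_{ij}(k)(r_{i,k}-r_{j,k}).\tag{5}$$
The last sum is $o(\beta_k)$ by A6. Hence there is a constant $c_0$ such that, at every step,
$$\|w_{i,k}\|\le c_0\beta_k,\qquad \max\{|Y_{k+1}|,\ \|x'_{i,k+1}-x^*\|\}\le|Y_k|+c_0+\bar r_0.\tag{6}$$

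Along the times with $|Y_k|\le K$, conditions A1, A3 and A5 i) give $\gamma_kO_{i,k+1}=o(\beta_k)$. So clipping is eventually inactive at those times, and
$$\delta_K(s):=\sup\{\|w_{i,k}\|/\beta_k:\ i\in\mathcal V,\ k\ge s,\ |Y_k|\le K\}\xrightarrow[s\to\infty]{}0,\tag{7}$$
with $\sup\emptyset=0$. Also $\sum_k\beta_k=\infty$ by A1, so every hold ends.

Let $\nu(s,t)$ be the number of blocks contained in $[s,t)$, and put $C_1=C(1+1/\kappa)$.

**Lemma 4.1:** For $s\le t$,
$$\nu(s,t)\ge\frac1C\sum_{k=s}^{t-1}\beta_k-2,\qquad\|\Psi_i(t,s)\|_\infty\le(1-\kappa)^{\nu(s,t)},\qquad\sum_{k<t}\beta_k(1-\kappa)^{\nu(k+1,t)}\le C_1.\tag{8}$$
If the steps in $[s,t)$ are regular and $\|w_{j,k}\|\le\delta\beta_k$ there for all $j$, then
$$\operatorname{osc}Y_t\le(1-\kappa)^{\nu(s,t)}\operatorname{osc}Y_s+2C_1\delta.\tag{9}$$

*Proof:* The interval $[s,t)$ meets at most $\nu(s,t)+2$ blocks, which gives the first inequality.

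Let $P\ge\kappa\mathbf 1\mathbf 1^T$ be the product of the $W(k)$ over a block. Row $j$ of the corresponding product of the $Q_i(k)$ has sum at most $1-P_{ji}\le1-\kappa$. Since $\|Q_i(k)\|_\infty\le1$ always, the second inequality follows.

If $k$ lies $p\ge1$ blocks before the block containing $t-1$, then $\nu(k+1,t)\ge p-1$. Summing over blocks gives the third inequality.

Finally, $P-\kappa\mathbf 1\mathbf 1^T$ is nonnegative with row sums $1-N\kappa$. So $P$ multiplies the oscillation by at most $1-\kappa$, while no stochastic matrix increases it. Iterating (5) gives (9). ∎

The next lemma holds whatever the other agents' truncations and holds may be.

**Lemma 4.2:** Suppose that $\|x_{i,k}-x^*\|\le a$ on $[s,t]$ for one agent $i$, and that $\|w_{j,k}\|\le\delta\beta_k$ on $[s,t)$ for all $j$. Then
$$|Y_t|\le a+\bar r_s+\|\Psi_i(t,s)\|_\infty|Y_s|+C_1\delta.$$

*Proof:* Put $a'=a+\bar r_s$, so that $\|y_{i,k}\|\le a'$ on $[s,t]$. Let $z_k$ have the components $(\|y_{j,k}\|-a')^+$, $j\ne i$. If $j$ holds or is truncated, its next component is zero. Otherwise (5) and the triangle inequality apply. In both cases
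$$z_{k+1}\le Q_i(k)z_k+\delta\beta_k\mathbf 1.$$
Iterate and use (8). ∎

### B. Return of the network

Apply Lemma 4.2 with $s=0$, $\delta=c_0$ and $a=\|x_{i,0}-x^*\|+M_{i,\sigma_{i,t-1}}$. This gives a constant $C_2$ such that
$$|Y_t|\le M_{i,\sigma_{i,t-1}}+C_2\qquad\forall i\in S,\ t\ge1.\tag{10}$$

Throughout this subsection suppose that $\{X_k\}$ is unbounded. By (10), $\sigma_{i,k}\to\infty$ for **every** $i\in S$. Together with (6), this yields:

$(*)$ For each $K$ and all large $k$, if $|Y_k|\le K$, then no agent is truncated at step $k$.

**Lemma 4.3:** There are times $e_n\to\infty$ such that $Y_{e_n}\to0$ under a) or b), and such that $\{Y_{e_n}\}$ is bounded under c).

*Proof:* Choose an agent $i$ and a subsequence of its bounds and holding times, written $M_n,L_n$, that realizes the limit in a) or in (3). Let $\tau_n$ be the time at which it is reset for exceeding $M_n$. Let $e_n$ be the first $t\ge\tau_n$ with $\sum_{k=\tau_n}^{t-1}\beta_k\ge L_n$.

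Then $x_{i,k}=x^*$ on $[\tau_n,e_n]$. By (10) and Lemma 4.2,
$$|Y_t|\le\bar r_0+C_1c_0+(M_n+C_2)\|\Psi_i(t,\tau_n)\|_\infty,\qquad\tau_n\le t\le e_n.\tag{11}$$
In the standard setting $e_n=\tau_n+L_n$ and $\|\Psi_i(e_n,\tau_n)\|_\infty\le Nq_i(L_n)$. This settles c).

Under a) or b), we claim that for large $n$ there is $s_n\in[\tau_n,e_n]$ with
$$M_n\|\Psi_i(s_n,\tau_n)\|_\infty\le1,\qquad\nu(s_n,e_n)\to\infty.\tag{12}$$

Under a), let $s_n$ be the first time at which the sum of the $\beta_k$ from $\tau_n$ reaches $L_n/2$. Each of the two parts of the hold contains at least $(L_n/2-1)/C-2$ blocks. Since $L_n/\log M_n\to\infty$, (8) gives (12).

Under b), $\rho_n:=M_n\|\Psi_i(e_n,\tau_n)\|_\infty\to0$. Since $Q_i(k)\ge\eta I$, we have $\rho_n\ge\eta^{L_n}$ and
$$M_n\|\Psi_i(e_n-\ell,\tau_n)\|_\infty\le\eta^{-\ell}\rho_n,\qquad0\le\ell\le L_n.$$
So $s_n=e_n-\lfloor\log\rho_n/\log\eta\rfloor$ satisfies (12).

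The norm in (11) is nonincreasing in $t$. Hence $|Y_t|\le K$ on $[s_n,e_n]$, with $K$ independent of $n$. A second application of Lemma 4.2 gives
$$|Y_{e_n}|\le\bar r_{s_n}+K(1-\kappa)^{\nu(s_n,e_n)}+C_1\delta_K(s_n)\to0.\qquad∎$$

Other agents may still be holding at time $e_n$. The next lemma deals with this.

**Lemma 4.4:** Let $R=\limsup_n|Y_{e_n}|$. There are times $s_n\to\infty$ at which all timers are zero, such that $\limsup_n|Y_{s_n}|\le R$ and $\operatorname{osc}X_{s_n}\to0$.

*Proof:* Take an agent with the largest timer at time $e_n$, and let $g_n\ge e_n$ be the first time its timer is zero.

If $g_n>e_n$, this agent is at $x^*$ throughout $[e_n,g_n]$. Lemma 4.2 with $\delta=c_0$ then bounds $|Y_k|$ on that interval by a constant $K$. By $(*)$, no new truncation occurs there for large $n$. Hence all timers are zero at $g_n$. Applying Lemma 4.2 with $\delta=\delta_K(e_n)$ gives $|Y_{g_n}|\le|Y_{e_n}|+o(1)$. Both conclusions are trivial if $g_n=e_n$.

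Put $\mu_n=\delta_{R+2}(g_n)+1/n$. Let $s_n$ be the first time with $\sum_{k=g_n}^{s_n-1}\beta_k\ge\mu_n^{-1/2}$. For large $n$, induction using $(*)$ and (5) shows that the steps in $[g_n,s_n)$ are regular and that
$$|Y_k|\le|Y_{g_n}|+\mu_n^{1/2}+\mu_n\le R+2,\qquad g_n\le k\le s_n.$$
Since $\nu(g_n,s_n)\to\infty$, (9) gives $\operatorname{osc}Y_{s_n}\to0$. Hence $\operatorname{osc}X_{s_n}\to0$. ∎

### C. Boundedness and convergence

We need the following form of the level-crossing argument of [3], [5].

**Lemma 4.5:** Let $s_n\to\infty$ and $s_n\le t_n\le\infty$. Suppose the steps in $[s_n,t_n)$ are regular, $|Y_k|\le K$ on $[s_n,t_n]$, and $\operatorname{osc}X_{s_n}\to0$.

i) Uniformly within these intervals, $\operatorname{osc}X_k\to0$ and the increments of $x_k$ tend to zero.

ii) Suppose $x_{s_n}\to\bar x\notin J$, and either $t_n\equiv\infty$ or $\liminf_n\|x_{t_n}-\bar x\|>0$. Then for large $n$ there are $p_n\in(s_n,t_n)$ with $\limsup_nv(x_{p_n})<v(\bar x)$.

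iii) If the $t_n$ are finite, then $\limsup_n[v(x_{t_n})-v(x_{s_n})]\le0$.

*Proof:* See Appendix A.

*Proof of Theorem 3.1:* Suppose that $\{X_k\}$ is unbounded, and take $s_n$ from Lemma 4.4. Under a) or b), $x_{s_n}\to x^*$. Under c), $\{x_{s_n}\}$ is bounded, and we replace $U$ by a sufficiently large ball. In every case $x_{s_n}\in U$ eventually, and
$$\limsup_nv(x_{s_n})<\min_{\partial U}v.\tag{13}$$

Let $t_n$ be the first time after $s_n$ at which $x_k\notin U$ or $\operatorname{osc}X_k\ge1$. It is finite by unboundedness. By (6), $Y_k$ is bounded on $[s_n,t_n]$ uniformly in $n$. The timers vanish at $s_n$, so by $(*)$ the steps in $[s_n,t_n)$ are regular for large $n$.

Lemma 4.5 i) now shows that $x_{t_n}\notin U$ for large $n$ and that $d(x_{t_n},\partial U)\to0$. With (13), this contradicts Lemma 4.5 iii). Thus $\{X_k\}$ is bounded.

By (6), the $x'_{i,k}$ are bounded as well. Since $M_{i,\sigma}\to\infty$, there are finitely many truncations. All late steps are therefore regular and unclipped. From (7) and (9) we get $\operatorname{osc}X_k\to0$.

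Apply Lemma 4.5 iii) with $s_n<t_n$ realizing the lower and upper limits of $v(x_k)$, respectively. It shows that $v(x_k)$ converges. By Lemma 4.5 ii), no limit point of $\{x_k\}$ can then lie outside $J$. ∎

## V. PROOFS OF THEOREMS 3.2 AND 3.4

The agents evaluate their functions at different points, so fixing $\sum_jf_j$ does not fix the sum of their observations. We use this to build a trajectory and its local functions together. Throughout, $l=1$, $x^*=0$, and there is no noise.

### A. Constructing the local functions

Fix $f\in C^\infty$ with $f(0)=0$. We maintain provisional functions $f_j^k$, starting from $f_j^0=f$. Let
$$P_k=\{0\}\cup\{x_{j,s}:j\in\mathcal V,\ s\le k\}.$$
We will ensure:

**(D)** The nonzero numbers $x_{j,s}$ are pairwise distinct.

Suppose $x_{j,k}\ne0$. Choose $\varphi\in C_c^\infty$ with $\varphi(x_{j,k})=1$ whose support contains no other point of $P_k$. A *correction* for agent $j$ adds a multiple $a\varphi$ to its function and subtracts $a\varphi$ from the function of another agent. This preserves the sum of the functions and their values at $0$. By (D), it changes $O_{j,k+1}$ by $a$ and changes no other present or past observation.

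At each step, every agent with a nonzero estimate receives one correction, and the resulting functions are the $f_j^{k+1}$. There are two kinds of correction.

- A *large* correction has arbitrary amplitude and can give $u_{j,k}$ any value in $(-1,1)$. Each compact set will meet the supports of only finitely many large corrections.
- A *small* correction has $\|a\varphi\|_{C^{k+1}}\le2^{-k}$. It is used only where $|\gamma_kf_j^k(x_{j,k})|<1$, so it lets $x'_{j,k+1}$ vary over a nondegenerate interval.

The functions $f_j^k$ therefore converge in $C^\infty$ on compact sets to functions $f_j$ with mean $f$. Corrections after step $k$ vanish on $P_k$. So the constructed trajectory is exactly the trajectory generated by the $f_j$.

To maintain (D), let $\mathbb F$ be the countable field generated by all the weights. Choose initial values that are linearly independent over $\mathbb F$. At step $k$, select the corrected values $x'_{j,k+1}$ one after another, each outside the $\mathbb F$-span of $P_k$ and the values already selected. Only countably many values are excluded, so any intended value can be approximated as closely as we wish.

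It remains to check an agent $i$ with $x_{i,k}=0$. Its next estimate is either $0$ or
$$z=\sum_{j\ne i}\omega_{ij}(k)x_{j,k}.$$
In the constructions below, whenever $x_{i,k}=0$, all the other $x_{j,k}$ are selected values. They are thus linearly independent modulo the span of $P_{k-1}$. If $z\ne0$, then $z$ lies outside that span. It also differs from each $x_{j,k}$, because $\omega_{ij}(k)<1$. Finally, $z$ lies in the span of $P_k$, so it differs from the values selected at step $k$. Hence (D) persists.

### B. Proof of Theorem 3.2

Merge the sequences $\{M_{i,\sigma}\}_\sigma$, $i\in S$, into one nondecreasing sequence $\{M_n\}$, preserving the order within each. Let $i_n$ be the owner of $M_n$ and $L_n$ the corresponding holding time. Put
$$\rho_n=M_nq_{i_n}(L_n)\in(0,M_n],\qquad a_n=M_n-\tfrac12\ge M_n/2.$$
Then $\liminf_n\rho_n=\theta$. Choose $f$ and radii $R_n$ as follows.

- If $\theta=\infty$, let $f(x)=-x$ and $R_n=\rho_n/8$. A2 holds with $v(x)=x^2/2$.
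- If $0<\theta<\infty$, let $c=\theta/16$ and $f(x)=x^3-c^2x$. A2 holds with $v(x)=c^2x^2/2-x^4/4$ and $U=(-c,c)$. Let $R_n=M_n/8$ if $\rho_n>12c$, which is true for all large $n$, and let $R_n=\rho_n/8$ otherwise.

In both cases $R_n\le M_n/8$ and $R_n\to\infty$.

The trajectory consists of cycles. Cycle $n$ starts with all timers zero and all estimates within $1/8$ of $a_n$; for the first cycle this is our choice of initial values. It contains exactly one truncation, that of $i=i_n$ at the bound $M_n$. All bounds in force during the cycle are at least $M_n$.

In Steps 1–3 below, large corrections are supported outside $I_n=[-2R_n,2R_n]$. Note that $a_n-1/8>2R_n$. The small corrections are summable in $C^1$. So there is a constant $\Lambda>0$, known at the start of the cycle, that bounds all provisional functions and their first derivatives on $I_n$ during these steps.

Put $C_3=4+2C_1$, and choose $\mu>0$ with
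$$C_3\mu<\min\{1/8,\ R_n/4\}.$$
For the cubic $f$, require also $C_3\mu<\min\{c,\ c^3/\Lambda\}$. Choose an integer $H$ such that $M_n(1-\kappa)^{\nu(k,k+H)}\le\mu$ for all $k$, and put $\mu'=\mu/(L_n+H+1)$.

*Step 1: Waiting and truncation.* By recurrence there are arbitrarily late times $\tau$ such that
$$q_i(\tau,L_n)\ge q_i(L_n)/2,\qquad\gamma_k\Lambda<\mu'\quad\forall k\ge\tau.\tag{14}$$
Use large corrections to bring all estimates within $\mu'$ of $a_n$ and keep them there until time $\tau-1$. At step $\tau-1$, keep the other agents there and give agent $i$ an innovation close to $3/4$. Then agent $i$ alone is truncated, and $x_{i,\tau}=0$.

*Step 2: Holding and averaging.* For the next $L_n+H$ steps, give the agents outside $I_n$ large corrections making $|u_{j,k}|<\mu'$. Give small corrections to the nonzero agents in $I_n$. By (14), all innovations are less than $\mu'$ in modulus.

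Compare this with the trajectory that has the same hold and no innovations, and starts at time $\tau$ from $0$ at agent $i$ and $a_n$ elsewhere. The two differ by at most $(L_n+H+1)\mu'=\mu$. The comparison trajectory stays in $[0,a_n]$, so no further truncation occurs.

At time $\tau+L_n$ the mean of the comparison trajectory is
$$y=a_nq_i(\tau,L_n)\in[\rho_n/4,\ a_n].$$
The following $H$ steps preserve this mean and reduce its oscillation to at most $\mu$. Hence, at time $\tau+L_n+H$, all actual estimates lie within $2\mu$ of $y$.

*Step 3: Outward drift.* Skip this step if $y\ge3R_n/2$, as is always the case when $R_n=\rho_n/8$. Otherwise $f$ is the cubic and $3c<y<3R_n/2$. Continue with small corrections only, until $x_k\ge3R_n/2$.

While the estimates remain in $I_n$, (9) and (14) give $\operatorname{osc}X_k\le C_3\mu$. The mean starts above $2c$, and $f\ge6c^3$ on $[2c,\infty)$. Therefore
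$$\mu>x_{k+1}-x_k\ge\gamma_k\big(f(x_k)-\Lambda C_3\mu\big)\ge\gamma_kc^3.$$
Inductively, the mean stays in $(2c,\ 3R_n/2+2\mu]$ and all estimates stay in $(0,2R_n)$. The step ends in finite time because $\sum_k\gamma_k=\infty$.

*Step 4: Climbing.* All estimates now lie in $(R_n,M_n)$, with oscillation less than $1/8$. Allow large corrections supported in $(R_n,\infty)$. In one step these can place all agents arbitrarily close to any point within $1/2$ of their mean.

Move in this way along the segment from the current mean to $a_{n+1}$. The segment lies in $(R_n,M_{n+1})$, and every bound is now at least $M_{n+1}$, so no truncation occurs. After finitely many steps cycle $n+1$ can begin.

Each cycle is finite, and its large corrections avoid $[-R_n,R_n]$. Only $i_n$ visits $0$ during the cycle, and it leaves before the cycle ends. Thus Section V-A applies. The estimates are unbounded because $a_n\to\infty$, and $|\gamma_kO_{j,k+1}|<1$ throughout. ∎

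### C. Proof of Theorem 3.4

i) Since $q_i(k,0)=(N-1)/N$ for all $k$, we have $\theta=\infty$, and (14) needs no recurrence. The preceding construction applies. It never activates clipping, so it serves for both versions of the algorithm.

ii) Without clipping, a large correction can send a nonzero agent anywhere. Take $f(x)=-x$ and $M_n,i_n,a_n$ as above. In cycle $n$, send $i_n$ beyond $M_n$, and keep all the other agents within $1/8$ of $a_n$.

After its hold, $i_n$ stays at $0$ until it first hears another agent. It then lands in $[\eta(a_n-1/8),\ a_n+1/8]$. Now send all agents close to $a_{n+1}$. The nonzero estimates tend to infinity, so large corrections with locally finite supports suffice, and Section V-A applies.

iii) By (4), there are a time $k_0\ge1$ and a nondecreasing sequence $K_k\to\infty$, with $K_{k_0}\ge2$, having the following property. For $k\ge k_0$ we have $\gamma_k\le1$, and the $o(1)$ term is at most $1$ in modulus when $|X|\le K_k$ and $|O|\le2$. By the intermediate value theorem, varying $O$ then produces any next estimate within $\gamma_k$ of $\sum_j\omega_{ij}(k)x_j$.

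Set $z_{k_0}=1$ and $z_{k+1}=\min\{z_k+\gamma_k/2,\ K_{k+1}-1\}$. This sequence is nondecreasing and tends to infinity. Choose pairwise distinct points $x_{i,k}$ with $|x_{i,k}-z_k|\le\min\{\gamma_{k-1},\gamma_k\}/4$. Then $|X_k|\le K_k$ and
$$\Big|x_{i,k+1}-\sum_j\omega_{ij}(k)x_{j,k}\Big|\le\gamma_k.$$
So suitable observations generate this trajectory. The points form a locally finite set. Starting from $f_j(x)=-x$, corrections with disjoint, locally finite supports realize all these observations. ∎

## VI. AN EXAMPLE

The numerical example in the original version of [5] uses $M_\sigma=2^\sigma$ and
$$W=\begin{pmatrix}1/2&1/2&0\\1/2&1/3&1/6\\0&1/6&5/6\end{pmatrix}.$$
For this matrix,
$$\lambda_1=\frac{7+\sqrt{13}}{12},\qquad\lambda_2=\frac56,\qquad\lambda_3=\frac{5+\sqrt{37}}{12}.$$

Let $S$ contain agent 2, which has the smallest $\lambda_i$, and let $L_\sigma=\lceil a\sigma\rceil$. By Corollary 3.3, the critical slope is
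$$a_*=\frac{\log2}{\log(6/5)}\approx3.80.$$

- If $a>a_*$, every problem satisfying A2, A3 and A5 is solved.
- If $a=a_*$, all such problems with radially unbounded $v$ are solved, but some others are not.
- If $0\le a<a_*$, the algorithm fails on a smooth noise-free problem with $f(x)=-x$.

On this network, the exchange of truncation numbers can thus be replaced by clipping at every agent and holds of $4\sigma$ steps at the middle agent alone.

## VII. CONCLUDING REMARKS

Expanding truncations stabilize DSA without being communicated, provided innovations are clipped and one agent holds long enough. On recurrent networks in the standard setting, $\theta$ decides exactly what is long enough. The price is time: a truncation number spreads through the network in a bounded number of steps, whereas a hold must, infinitely often, last at least a multiple of $\log M_\sigma$.

The necessity results are worst-case statements, and the local functions in the examples are highly oscillatory. We have not determined whether shorter holds suffice when every local cost is convex, nor the exact threshold for the random and noisy networks of Corollary 3.5.

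## APPENDIX A: PROOF OF LEMMA 4.5

i) The assertion on the oscillation follows from (7), (9) and $\bar r_{s_n}\to0$. For large $n$ clipping is inactive on $[s_n,t_n)$, so double stochasticity gives
$$x_{k+1}=x_k+\frac1N\sum_i(\gamma_kO_{i,k+1}+\xi_{i,k+1}).\tag{A.1}$$
These increments tend to zero uniformly.

ii) Every $x_{i,s_n}$ tends to $\bar x$, so A5 ii) applies along $\{s_n\}$. Take the constant in its indicators so large that they equal one on $[s_n,t_n]$. Put $p_n=m(s_n,T)+1$. For $s_n\le k\le\min\{p_n,t_n\}$, (A.1), A5 and A6 give
$$x_k-x_{s_n}=\sum_{s=s_n}^{k-1}\frac{\gamma_s}N\sum_if_i(x_{i,s})+E_{n,k},\qquad\limsup_n\max_k\|E_{n,k}\|=o(T)\quad(T\to0).\tag{A.2}$$

Let $G$ bound all the $\|f_i\|$ on the ball of radius $K+\bar r_0$ about $x^*$. For small $T$ and large $n$, (A.2) and i) show that $\|x_{i,k}-\bar x\|\le(G+1)T$ for all $i$ and all these $k$. The hypothesis on $t_n$ then forces $p_n<t_n$ if $T$ is small enough.

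Since $\gamma_k\to0$, we have $p_n>s_n$ eventually and $\sum_{s=s_n}^{p_n-1}\gamma_s\to T$. By (A.2) and the continuity of the $f_i$,
$$\limsup_n\|x_{p_n}-\bar x-Tf(\bar x)\|=o(T).$$
Hence, for small $T$,
$$\limsup_nv(x_{p_n})\le v(\bar x)+Tf(\bar x)^T\nabla v(\bar x)+o(T)<v(\bar x).$$

iii) Suppose not. Along a subsequence, $v(x_{s_n})\to v_1$ and $v(x_{t_n})\to v_2>v_1$. Choose $a\in(v_1,v_2)\setminus v(J)$, and let $s'_n$ be the last time in $[s_n,t_n]$ with $v(x_k)\le a$.

By i), $v(x_{s'_n})\to a$. Along a further subsequence $x_{s'_n}\to\bar x$ with $v(\bar x)=a$. Then $\bar x\notin J$, and $x_{t_n}$ stays away from $\bar x$. Part ii), applied to $[s'_n,t_n]$, gives a time in $(s'_n,t_n)$ at which $v(x_k)<a$. This contradicts the choice of $s'_n$. ∎

## APPENDIX B: PROOF OF COROLLARY 3.5

A1 is immediate. We check that A4–A6 hold almost surely.

For each integer $K$, the martingale $\sum_k\gamma_k\varepsilon_{i,k+1}I_{[\|x_{i,k}\|\le K]}$ has summable conditional variances. It therefore converges, which gives A5 ii).

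In both cases $\sum_k(\gamma_k/\beta_k)^p<\infty$. So the nonnegative terms $(\gamma_k/\beta_k)^p\|\varepsilon_{i,k+1}\|^pI_{[\|x_{i,k}\|\le K]}$ have summable conditional means and are themselves summable almost surely. This gives A5 i).

A6 is trivial in case i). In case ii) it follows from $\sum_k\beta_k^2<\infty$ and $1-\omega_{ii}(k)\le\beta_k$.

For A4, note that a product of doubly stochastic matrices is at least $\kappa\mathbf 1\mathbf 1^T$ whenever one of its factors is. Put $\bar A=EA(0)$.

*Case i).* Each edge of the graph of $\bar A$ occurs with positive probability. Hence, with positive probability, consecutive matrices display all these edges in turn, $N-1$ times over. Their product is then strictly positive, because the diagonals are positive. So there are $B$ and $\kappa>0$ such that the product over a window of length $B$ is at least $\kappa\mathbf 1\mathbf 1^T$ with positive probability. Call such a window good.

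Partition time into windows of length $B$, and end a block after each good window. By independence and the Borel–Cantelli lemma, almost surely a block starting at a large time $k$ has length $O(\log k)$. The sums of the $\beta_k$ over blocks are therefore bounded.

*Case ii).* Partition time into intervals on each of which $\sum\beta_k\in[1,2]$. The series $\sum_k\beta_k(A(k)-\bar A)$ converges almost surely. So on every sufficiently late interval, $\sum\beta_kA(k)\ge\bar A/2$.

Since $\beta_k\le1/2$, we have $W(k)\ge e^{-2\beta_k}(I+\beta_kA(k))$. The product over a late interval is thus at least $e^{-4}(I+\bar A/2)$. By irreducibility, the $(N-1)$th power of this matrix is strictly positive. Group the late intervals $N-1$ at a time, and absorb the early ones into the first block. This gives A4. ∎
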